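# ON THE HARDNESS OF BOUNDING THE WEIGHTED UPPER IRREDUNDANCE NUMBER

Claude

*Autonomous unpublished manuscript*

**Abstract.** The maximum weight $\mathrm{IR}_w(G)$ of an irredundant set of an $n$-vertex graph $G=(V,E)$ lies between $w(V)/n$ and $w(V)$. We prove that, for every $\varepsilon\in(0,1)$, it is NP-hard to distinguish $\mathrm{IR}_w(G)\ge(1-\varepsilon)w(V)$ from $\mathrm{IR}_w(G)\le n^{\varepsilon-1}w(V)$, even on split or co-bipartite graphs with two distinct weights. Thus, unless P = NP, every polynomial-time upper bound or heuristic is essentially trivial in the worst case. For small $\varepsilon$, the same question is polynomial for unit weights and for weighted stable sets. We also show that, unless P = NP, the best constant approximation ratio on bipartite graphs is exactly 2.

## 1. Introduction

Hard domination problems are often handled by computing a feasible solution together with a bound on the optimum. This work asks how much can be certified in this way, in polynomial time, for the weighted upper irredundance number.

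Let $G=(V,E)$ be a simple graph with $n$ vertices and positive integer weights $w$, and write $w(S)\doteq\sum_{v\in S}w(v)$. A *private vertex* of $v\in D\subseteq V$ is a vertex of $N[v]-N[D-\{v\}]$, where $N[\cdot]$ denotes the closed neighborhood. The set $D$ is *irredundant* if each of its vertices has a private vertex. Stable sets are irredundant, and the minimal dominating sets are precisely the irredundant dominating sets. The maximum weights of a stable, a minimal dominating and an irredundant set therefore satisfy $\alpha_w(G)\le\Gamma_w(G)\le\mathrm{IR}_w(G)$. The last two define the *weighted upper dominating set* (WUDS) and *maximum weighted irredundant set* (MWIS) problems.

Katz and Severín [12] solve the MWIS problem in polynomial time on two graph classes. For general graphs they give two upper bounds $m_1,m_2$ that refine $w(V)$, a heuristic, and an integer programming formulation. Their bounds are far from the optimum in their experiments, and they suggest cutting planes as a next step. To measure the room for improvement, we consider the following task, for fixed $\varepsilon\in(0,1)$ and large $n$.

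**Gap MWIS Problem.** Given $(G,w)$ such that $\mathrm{IR}_w(G)\ge(1-\varepsilon)w(V)$ or $\mathrm{IR}_w(G)\le n^{\varepsilon-1}w(V)$, decide which of the two holds.

We prove that this problem is NP-hard, even with $1-\varepsilon$ replaced by $1-(\log n)^{-a}$ for any constant $a$. A heaviest vertex is an irredundant set of weight at least $w(V)/n$, so the gap covers essentially the whole range of the parameter.

The closest earlier result we know is due to Chalermsook, Laekhanukit and Nanongkai [5]: induced matchings of bipartite graphs are NP-hard to approximate within $n^{1-\varepsilon}$. In a co-bipartite graph, irredundant sets with at least three vertices come from induced matchings of the bipartite graph between the two cliques. Hence that *ratio* was already available for irredundance. What is new is the *position* of the gap. The ratio alone only guarantees a fraction $n^{-\varepsilon}$ of the vertices in the favorable case, and for unit weights our gap is easy (Lemma 2.1).

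The position of the gap also determines the approximability of the MWIS and WUDS problems on bipartite graphs. There the unweighted parameters equal the independence number [6], while we show that with weights the trivial ratio 2 is optimal unless P = NP. For earlier approximation results on these parameters, see [2, 4].

The paper has three further sections. Section 2 relates irredundant sets to what we call guarded systems. Section 3 proves the main theorem from a hardness result for constraint satisfaction, which Section 4 establishes. The guards and their link with private vertices are the new ingredient. The remaining steps adapt known PCP techniques, credited where they are used.

Logarithms are in base 2 and all reductions are deterministic. Probability distributions in an instance are rational and explicitly listed.

## 2. Basic properties of heavy irredundant sets

We first record why the weights are essential. The argument is a standard comparison with vertex covers (cf. [2]).

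**Lemma 2.1.** *If all weights are 1 and $G$ has a maximal matching with $\mu$ edges, then $n-2\mu\le\mathrm{IR}_w(G)\le n-\mu/2$.*

*Proof.* The unmatched vertices form a stable set, which gives the first inequality. Let $D$ be irredundant. The vertices of $D$ with a neighbor in $D$ have distinct private vertices in $V-D$. Together with $V-D$, they form a vertex cover of size at most $2|V-D|$. Thus $\mu\le2(n-|D|)$. □

So, for unit weights, testing whether $\mu<2n/5$ distinguishes $\mathrm{IR}_w(G)>4n/5$ from $\mathrm{IR}_w(G)\le n/5$. Likewise, a 2-approximation for weighted vertex cover distinguishes $\alpha_w(G)>2w(V)/3$ from $\alpha_w(G)\le w(V)/3$.

A *guarded system* $\mathcal S$ consists of a finite nonempty set $\Lambda$ of *literals* and a finite set $I$ of *items* with a probability distribution. Each item $i$ has a *guard* $R_i\subseteq\Lambda$ and a possibly empty list of subsets of $\Lambda$, called its *options*. A set $T\subseteq\Lambda$ *serves* $i$ if $T\cap R_i=\emptyset$ and $T$ contains an option of $i$. The value $\mathrm{val}(\mathcal S)$ is the maximum over $T$ of the probability that a random item is served. The system is *uniform* if its distribution is uniform.

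Define a bipartite graph with sides
$$X\doteq\{x_i:i\in I\},\qquad Y\doteq\{y_{i,S}:i\in I,\ S\text{ an option of }i\},$$
where $y_{i,S}$ is adjacent to $x_j$ if and only if $j=i$ or $S\cap R_j\ne\emptyset$. We call $D\subseteq X$ *separated* if each vertex of $D$ has a neighbor in $Y$ with no other neighbor in $D$.

**Lemma 2.2.** *If $\mathcal S$ is uniform, with $M$ items and value $p$, then the maximum size of a separated set is between $pM$ and $pM+|\Lambda|$.*

*Proof.* The items served by a set $T$ give a separated set. Indeed, if $S\subseteq T$ is an option of $i$, then $S$ meets no guard of a served item.

Conversely, let $D$ be separated. For each $x_i\in D$, fix a neighbor $y_{j(i),S_i}$ with no other neighbor in $D$. Then
$$S_i\cap R_{i'}=\emptyset\quad\text{for all distinct }x_i,x_{i'}\in D.\tag{2.1}$$
By (2.1) the sets $S_i\cap R_i$ are pairwise disjoint, so at most $|\Lambda|$ of them are nonempty. For every other $x_i\in D$ we have $j(i)=i$, so $S_i$ is an option of $i$. By (2.1) again, the union of these options serves all these items. □

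Suppose each item has at most $s\ge1$ options. Give weight $Ms$ to the vertices of $X$ and weight 1 to those of $Y$. All of $Y$ then weighs no more than one vertex of $X$. We consider three graphs, each with between $M$ and $2M(s+1)$ vertices:

- the split graph $G_{\rm sp}$, obtained by making $X$ a clique;
- the co-bipartite graph $G_{\rm co}$, obtained by making both $X$ and $Y$ cliques;
- the bipartite graph $G_{\rm bi}$, obtained from two disjoint copies $(X^1,Y^1)$ and $(X^2,Y^2)$ of the bipartite graph by adding all edges between $X^1$ and $X^2$.

**Lemma 2.3.** *Under the hypotheses of Lemma 2.2, all three graphs satisfy $\mathrm{IR}_w\ge(p-1/M)\,w(V)$, and $G_{\rm sp}$ and $G_{\rm bi}$ satisfy the same inequality for $\Gamma_w$. Moreover,*
$$\frac{\mathrm{IR}_w}{w(V)}\le\frac{|\Lambda|+1}{M}+\begin{cases}p&\text{for }G_{\rm sp}\text{ and }G_{\rm co},\\ \max\{p,1/2\}&\text{for }G_{\rm bi}.\end{cases}$$

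*Proof.* For the lower bounds we may assume $p>0$. A separated set of size $pM$, taken in both copies for $G_{\rm bi}$, is irredundant. It carries a fraction at least $pM/(M+1)\ge p-1/M$ of the weight. In $G_{\rm sp}$ and $G_{\rm bi}$, adding the vertices of $Y$ (or $Y^1\cup Y^2$) that it does not dominate gives an irredundant dominating set.

Now let $D$ be irredundant. In $G_{\rm sp}$ and $G_{\rm co}$, if $|D\cap X|\ge2$ then every vertex of $X$ is dominated at least twice, so $D\cap X$ is separated. In any case $|D\cap X|\le pM+|\Lambda|$, and the bound follows.

In $G_{\rm bi}$, the same argument applies to both copies if $D$ has at least two vertices in each of $X^1$ and $X^2$. Otherwise $w(D)/w(V)\le(M+3)/(2M)\le 1/2+2/M$. □

## 3. A polynomial-time reduction to the Gap MWIS problem

A *constraint system* $\Psi$ of arity $k$ has variables over a finite alphabet $\Sigma$ and a distribution on constraints. Each constraint involves at most $k$ variables and is given by the list of its satisfying assignments. The value $\mathrm{val}(\Psi)$ is the largest probability with which an assignment satisfies a random constraint.

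Throughout, $\varphi$ is a 3-CNF formula of sufficiently large size $\nu$. The reduction rests on two lemmas, whose proofs are postponed.

**Lemma 3.1.** *Fix integers $f\ge3$ and $a\ge1$. Let $k\doteq f(f+1)$, and let $\lambda$ be the least power of two with $\lambda\ge(\log\nu)^a$. From $\varphi$ one can construct in polynomial time a constraint system $\Psi$ of arity $k$, with at most $\lambda^{12f}$ satisfying assignments per constraint, such that $\mathrm{val}(\Psi)\ge1-1/\lambda$ if $\varphi$ is satisfiable, and $\mathrm{val}(\Psi)\le2\lambda^{-3k}$ otherwise.*

**Lemma 3.2.** *Fix $k$. Given an integer $\lambda\ge2$ and a constraint system $\Psi$ of arity $k$ with at most $s$ satisfying assignments per constraint, one can construct in polynomial time a guarded system $\mathcal S$ with at most $s$ options per item such that*
$$\mathrm{val}(\Psi)-k^2/\lambda\le\mathrm{val}(\mathcal S)\le\lambda^{-k}+\lambda^{2k}\,\mathrm{val}(\Psi).$$

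We amplify the gap with dispersers, as Zuckerman does for cliques. This combines almost $\log\nu$ guards, all of which must be avoided, and so a constant $\lambda$ would not suffice. We use the following case of [16, Theorem 1.9].

**Theorem 3.3** (Zuckerman). *For every $\delta\in(0,1)$ there is $c\ge1$ with the following property. For every fixed integer $e\ge1$ and all large $h$, with $\sigma\doteq h^{-e}$, there is a polynomial-time computable map*
$$\mathrm{Dis}:\{0,1\}^h\times\{1,\dots,d\}\to\{0,1\}^m,\qquad d\le \frac{ch}{\log(1/\sigma)},\quad m\ge \frac hc,$$
*such that the image of $A\times\{1,\dots,d\}$ has at least $\sigma2^m$ elements whenever $|A|\ge2^{\delta h}$.*

Our main result follows from these statements.

**Theorem 3.4.** *Fix $\varepsilon\in(0,1)$ and an integer $a\ge1$. It is NP-hard to distinguish instances with $\mathrm{IR}_w(G)\ge\big(1-(\log n)^{-a}\big)w(V)$ from instances with*

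(i) *$\mathrm{IR}_w(G)\le n^{\varepsilon-1}w(V)$, when $G$ is restricted to split graphs, or to co-bipartite graphs;*

(ii) *$\mathrm{IR}_w(G)\le(1/2+n^{\varepsilon-1})\,w(V)$, when $G$ is restricted to bipartite graphs.*

*Two distinct weights, both at most $n^2$, suffice. For split and bipartite graphs, the same holds with $\Gamma_w$ in place of $\mathrm{IR}_w$.*

*Proof.* Let $\delta\doteq\varepsilon/5$, take $c$ from Theorem 3.3, and fix an integer $f\ge12c/\delta$. Apply Lemma 3.1 with exponent $a+2$, and then Lemma 3.2. We obtain a system $\mathcal S$ with at most $\lambda^{12f}$ options per item. Its value is at least $1-(k^2+1)/\lambda$ if $\varphi$ is satisfiable, and at most $3\lambda^{-k}$ otherwise.

Let $Q$ be the least power of two with $Q\ge\max\{\nu,|\Lambda|,\lambda|I|\}$, and call the elements of $\mathbb Z_Q$ *slots*. Place an item of probability $p_i$ in $\lfloor Qp_i\rfloor$ slots. Fill the remaining slots, fewer than $|I|$, with an item that has no options. For any $T$, this rounding does not increase the probability of being served, and decreases it by at most $1/\lambda$.

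Put $h\doteq\lceil(c/\delta)\log Q\rceil$ and $\sigma\doteq h^{-(a+2)f^2}$, and take the corresponding map $\mathrm{Dis}$. Then $h=\Theta(\log\nu)$, $Q\le2^{\delta h}$, and $Q$ divides $2^m$. Also $\lambda\le h^{a+2}$ and $\lambda=\Theta(h^{a+2})$. Since $k=f^2+f$, for large $\nu$ we get
$$3\lambda^{-k}<\sigma\qquad\text{and}\qquad d\le\frac{ch}{f^2\log\lambda}.$$

Define a uniform system $\mathcal S^*$ on the same literals, whose $M\doteq Q2^h$ items are the pairs $(x,z)\in\{0,1\}^h\times\mathbb Z_Q$. The *components* of $(x,z)$ are the items in the slots $\mathrm{Dis}(x,j)+z \bmod Q$, for $1\le j\le d$. Its guard is the union of their guards, and its options are the unions of one option from each component. Thus $T$ serves $(x,z)$ if and only if it serves every component. The number of options of an item is at most
$$\lambda^{12fd}\le2^{12ch/f}\le2^{\delta h}\le M^\delta .$$
The three graphs of Lemma 2.3, with $s=\lfloor M^\delta\rfloor$, can therefore be built in polynomial time. They satisfy $\nu\le M\le n\le4M^{1+\delta}$, and their weights are at most $n^2$.

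Suppose $\varphi$ is satisfiable. Because of the shift $z$, each component of a random item lies in a uniformly random slot. By the union bound,
$$\mathrm{val}(\mathcal S^*)\ge1-d(k^2+2)/\lambda=1-O\big((\log\nu)^{-a-1}\big).$$
As $\log n=O(\log\nu)$, Lemma 2.3 gives the required lower bounds.

Suppose $\varphi$ is unsatisfiable, and fix $T$ and $z$. Fewer than $\sigma2^m$ strings of $\{0,1\}^m$ lead to a served slot after adding $z$. By Theorem 3.3, fewer than $2^{\delta h}$ items $(x,z)$ are served. Summing over $z$ gives $M\,\mathrm{val}(\mathcal S^*)\le Q2^{\delta h}\le M^{2\delta}$. Since $|\Lambda|\le M^\delta$, for large $\nu$ we have
$$\mathrm{val}(\mathcal S^*)+\frac{|\Lambda|+1}{M}\le3M^{2\delta-1}\le\tfrac14M^{4\delta-1}\le n^{\varepsilon-1}.$$
Lemma 2.3 and $\Gamma_w\le\mathrm{IR}_w$ give the required upper bounds. □

**Corollary 3.5.** *Assume $\mathrm P\ne\mathrm{NP}$, and let $\varepsilon\in(0,1)$.*

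(i) *Every polynomial-time computable upper bound for $\mathrm{IR}_w$ is at least $(1-\varepsilon)w(V)$ on some arbitrarily large split instances with $\mathrm{IR}_w(G)\le n^{\varepsilon-1}w(V)$.*

(ii) *Every polynomial-time algorithm that outputs an irredundant set returns weight at most $n^{\varepsilon-1}w(V)$ on some arbitrarily large split instances with $\mathrm{IR}_w(G)\ge(1-\varepsilon)w(V)$.*

(iii) *On bipartite graphs, the MWIS and WUDS problems can be approximated in polynomial time within 2, but not within $2-\varepsilon$.*

*Proof.* In a bipartite graph, a maximal stable set containing the heavier side is a minimal dominating set of weight at least $w(V)/2$. A counterexample to any of the other assertions would decide a problem of Theorem 3.4 on all large instances. □

**Remark 3.6.** Part (i) covers the bounds $m_1,m_2$ of [12] and all their polynomial-time refinements. It also covers the linear relaxation of the formulation in [12], strengthened by any family of valid inequalities that can be separated in polynomial time, such as the $C_5$ inequalities proposed there.

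The polynomial classes of [12, Theorem 3.4] are the $\{\text{claw},\text{bull},P_6,\overline{C_6}\}$-free and the $\{\text{co-paw},G_1^7,G_2^7\}$-free graphs, where $G_1^7,G_2^7$ are two graphs of order 7. The claw, bull, $P_6$ and co-paw have stable sets of size three, so no co-bipartite graph contains them as induced subgraphs. Removing $\overline{C_6}$ from the first list, or both graphs of order 7 from the second, thus turns a polynomial problem into one with the gap of Theorem 3.4(i).

Before proving Lemma 3.2, we recall a result of Koller and Megiddo [14]. Given a finite distribution and an integer $J$, one can list a distribution of $J$ pairwise independent samples from it, in time polynomial in $J$ and the input size.

In particular, for a finite set $\Sigma$ and an integer $r\ge2$, one can construct a random set $R\subseteq\Sigma$ that contains each element with probability $1/r$, pairwise independently. We call $R$ an *$r$-sample*. By Chebyshev's inequality,
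$$\Pr[R\cap A=\emptyset]\le r/|A|\quad\text{for every nonempty }A\subseteq\Sigma.\tag{3.1}$$

*Proof of Lemma 3.2.* The literals are the pairs $(u,b)$, where $u$ is a variable and $b\in\Sigma$. A random item consists of a random constraint $\tau$ and $k$ independent $\lambda$-samples $R^1,\dots,R^k$ of $\Sigma$. Its options are the satisfying assignments of $\tau$, seen as sets of literals. Its guard is
$$\{(u,b):u\text{ is a variable of }\tau,\ b\in R^1\cup\dots\cup R^k\}.$$

Let $T$ be the set of literals of an optimal assignment. It contains an option with probability $\mathrm{val}(\Psi)$, and meets the guard with probability at most $k^2/\lambda$. This proves the lower bound.

Now let $T$ be arbitrary, and put $T_u\doteq\{b:(u,b)\in T\}$. If some variable $u$ of $\tau$ has $|T_u|>\lambda^2$, then, given $\tau$, the guard misses $T$ with probability at most $\lambda^{-k}$ by (3.1).

To handle the other constraints, assign to each $u$ an independent uniform element of $T_u$, or any value if $T_u=\emptyset$. If $T$ contains an option of $\tau$ and all variables of $\tau$ have $|T_u|\le\lambda^2$, this assignment satisfies $\tau$ with probability at least $\lambda^{-2k}$. Such constraints therefore have total probability at most $\lambda^{2k}\mathrm{val}(\Psi)$. □

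## 4. A constraint system with few satisfying assignments

This section proves Lemma 3.1. A *projection game* is a bipartite multigraph with a distribution on its edges, an alphabet $\Sigma$, and a partial map $\pi_e:\Sigma\to\Sigma$ for each edge $e=(W,U)$, where $W$ is the left end. A labeling $z$ satisfies $e$ if $\pi_e(z_W)=z_U$. The *value* is the largest probability with which a labeling satisfies a random edge.

We use two results of Dinur and Steurer [8, Corollaries 1.3 and 1.4].

- **(DS1)** If a projection game has value at most $\rho$, its $u$-fold parallel repetition has value at most $(4\rho)^{u/4}$.
- **(DS2)** For every constant $a$, one can map $\varphi$ in polynomial time to a projection game with an alphabet of polynomial size. Its value is 1 if $\varphi$ is satisfiable, and at most $(\log\nu)^{-a}$ otherwise.

A game is *affine* of *length* $\ell$ if $\Sigma=\mathbb F_2^\ell$ and each $\pi_e$ is a linear map restricted to an affine subspace $Z_W$ depending only on the left end of $e$. The maps are given by matrices, and $Z_W$, which may be empty, by linear equations. Shorter labels are tacitly padded with zeros. The *width* of the game is the maximum of $2$, $\ell$ and the degrees of the left vertices.

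**Lemma 4.1.** *From a projection game $\mathcal H$ and an integer $r\ge2$ one can construct, in time polynomial in $r$ and the size of $\mathcal H$ (including its alphabet), an affine game $\mathcal G$ with $\mathrm{val}(\mathcal G)\le2/r+r^2\,\mathrm{val}(\mathcal H)$. If $\mathrm{val}(\mathcal H)=1$, then $\mathrm{val}(\mathcal G)\ge1-1/r$.*

**Lemma 4.2.** *There is an absolute integer constant $C\ge1$ with the following property. From an affine game $\mathcal G$ of width $\omega$ and an integer $r\ge2$ one can construct, in time polynomial in $r$ and the size of $\mathcal G$, an affine game $\mathcal G^\circ$ of width at most $(r\log\omega)^C$ such that*

(i) *$1-\mathrm{val}(\mathcal G^\circ)\le r^C(1-\mathrm{val}(\mathcal G))$;*

(ii) *if $\mathrm{val}(\mathcal G)\le r^{-C}$, then $\mathrm{val}(\mathcal G^\circ)\le1/r$.*

These lemmas yield a variant of the hardness of *linear label cover*, which Harsha, Khot, Lee and Thiruvenkatachari [9] proved assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$. As in their work, the point is that the composition of Dinur and Harsha [7] preserves linearity. We give full proofs because we need a deterministic reduction and short labels.

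**Corollary 4.3.** *For every fixed integer $a\ge1$, one can map $\varphi$ in polynomial time to an affine game of length at most $\sqrt{\log\nu}$, whose value is at least $1-(\log\nu)^{-a}$ if $\varphi$ is satisfiable, and at most $(\log\nu)^{-a}$ otherwise.*

*Proof.* Let $r_2\doteq\lceil(\log\nu)^{1/(4C)}\rceil$, $r_1\doteq r_2^C\le\log\nu$ and $r_0\doteq\lceil\log\nu\rceil^{a+C+2}$. By (DS2) and Lemma 4.1 with $r=r_0$, we get an affine game of polynomial width. In the two cases its value is, respectively, at least $1-1/r_0$ or at most $3/r_0\le r_1^{-C}$.

Apply Lemma 4.2 with $r_1$ and then with $r_2$. The width becomes first $(\log\nu)^{O(1)}$ and then $O\big((r_2\log\log\nu)^C\big)\le(\log\nu)^{1/3}$. The final value is at least $1-r_1^{C+1}/r_0$ or at most $1/r_2$.

The $32Ca$-fold parallel repetition of this game is affine and has length at most $\sqrt{\log\nu}$. The union bound and (DS1) give the stated values. □

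We now apply the graph test of Samorodnitsky and Trevisan [15] to Hadamard codes, as Khot [13] does, but over a growing field. The analysis follows Håstad and Wigderson [11].

*Proof of Lemma 3.1.* By Corollary 4.3 with a large enough exponent, we obtain an affine game $\mathcal G$ of length $\ell\le\sqrt{\log\nu}$. Its value is at least $1-1/(f\lambda)$ or at most $\lambda^{-6k}$.

Let $F$ be the field with $q\doteq\lambda^6$ elements, and let $\kappa:F\to\mathbb F_2$ be an $\mathbb F_2$-linear map with $\kappa(1)=1$. Read the equations and matrices of $\mathcal G$ over $F$, so that now $Z_W\subseteq F^\ell$. The value does not change, since applying $\kappa$ coordinatewise to a labeling preserves every satisfied edge.

Let $\mathcal A$ be the space of affine functions $F^\ell\to F$. For $Z_W\neq\emptyset$, let $\mathcal A_W$ be the space of affine functions $Z_W\to F$. These spaces have at most $q^{\ell+1}=\nu^{o(1)}$ elements. The system $\Psi$ has one variable over $F$ for each $W$ and each class of $\mathcal A_W$ modulo constants. After choosing representatives, an assignment is a family of tables $B_W:\mathcal A_W\to F$ such that
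$$B_W(h+c)=B_W(h)+c\quad\text{for all }c\in F.\tag{4.1}$$

To generate a constraint, choose a right vertex $U$ from its marginal distribution and, given $U$, independent edges $e_j=(W_j,U)$ for $1\le j\le f$. If some $Z_{W_j}$ is empty, the constraint has no satisfying assignment. Otherwise choose $h_j\in\mathcal A_{W_j}$ and $g_1,\dots,g_f\in\mathcal A$ uniformly and independently. The constraint requires that, for every $i$,
$$\Delta_{ij}\doteq B_{W_j}(h_j+g_i\circ\pi_{e_j})-B_{W_j}(h_j)$$
does not depend on $j$.

The system has polynomial size and arity $f^2+f=k$. A satisfying assignment of a constraint is determined by the $f$ values $B_{W_j}(h_j)$ and the $f$ values $\Delta_{i1}$. Hence there are at most $q^{2f}=\lambda^{12f}$ of them.

If $\varphi$ is satisfiable, take an optimal labeling $z$ and put $B_W(h)\doteq h(z_W)$ whenever $z_W\in Z_W$. With probability at least $1-1/\lambda$ all the $e_j$ are satisfied, and then $\Delta_{ij}=g_i(z_U)$ for all $i,j$.

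Suppose $\varphi$ is unsatisfiable, fix the tables, and let $\chi(x)\doteq(-1)^{\kappa(x)}$. The indicator that the constraint holds is the average of $\chi\big(\sum_{i,j}\theta_{ij}\Delta_{ij}\big)$ over the $q^{f(f-1)}$ matrices $(\theta_{ij})$ with zero row sums. We take this expression to be 0 when some $Z_{W_j}$ is empty. As $f\ge3$, the zero matrix contributes at most $q^{-f(f-1)}\le\lambda^{-3k}$. It suffices to show that, for every other matrix, the expectation of the expression is at most $\lambda^{-3k}$.

By symmetry, assume $\theta\doteq\theta_{11}\ne0$. Fix all random choices except $g_1$ and $h_1$, with all $Z_{W_j}$ nonempty. The expression becomes $\Phi(h_1+g_1\circ\pi_{e_1})\,\Xi(g_1)\,\Xi'(h_1)$, where $\Xi'$ takes values $\pm1$ and
$$\Phi(h)\doteq\chi(\theta B_{W_1}(h)),\qquad \Xi(g)\doteq\prod_{j\ge2}\chi\big(\theta_{1j}B_{W_j}(h_j+g\circ\pi_{e_j})\big).$$

The characters of $\mathcal A_{W_1}$ are the maps $\chi\circ\beta$, where $\beta$ is an $F$-linear functional. By (4.1), only those with $\beta(1)=\theta$ occur in the Fourier expansion of $\Phi$. These functionals are the maps $h\mapsto\theta h(z)$ with $z\in Z_{W_1}$. Thus $\Phi(h)=\sum_z\Phi_z\,\chi(\theta h(z))$, with $\sum_z\Phi_z^2=1$.

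Put $\Xi_y\doteq\mathbb E_g[\Xi(g)\chi(\theta g(y))]$ for $y\in F^\ell$, and $\Xi'_z\doteq\mathbb E_h[\Xi'(h)\chi(\theta h(z))]$. By Parseval's identity, each of these two families has sum of squares at most 1. The Cauchy–Schwarz inequality gives
$$\Big(\mathbb E_{g,h}\big[\Phi(h+g\circ\pi_{e_1})\,\Xi(g)\,\Xi'(h)\big]\Big)^2=\Big(\sum_z\Phi_z\,\Xi_{\pi_{e_1}(z)}\,\Xi'_z\Big)^2\le\sum_z\Phi_z^2\,\Xi_{\pi_{e_1}(z)}^2.$$

The function $\Phi$ depends only on $W_1$. The function $\Xi$ depends only on $(e_j,h_j)_{j\ge2}$, which is independent of $e_1$ given $U$. So we may label each left vertex by $z$ with probability $\Phi_z^2$. We label each $U$ by sampling $(e_j,h_j)_{j\ge2}$ and choosing $y$ with probability $\Xi_y^2$, using an arbitrary label in all remaining cases. This random labeling shows that the expectation of the last sum is at most $\mathrm{val}(\mathcal G)\le\lambda^{-6k}$. Jensen's inequality gives the bound $\lambda^{-3k}$. □

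It remains to prove the two lemmas on games. The first one encodes labels by characteristic vectors, as in [1].

*Proof of Lemma 4.1.* Keep the vertices of $\mathcal H$, and let each $Z_W$ be the set of vectors of odd weight in $\mathbb F_2^\Sigma$. A random edge of $\mathcal G$ is a triple $(e,R,j)$ with the same ends as $e$. Here $e$ is a random edge of $\mathcal H$, $R$ is an $r$-sample of $\Sigma$, and $j\in\{1,\dots,r\}$ is uniform, all independent.

Let $R_e$ be $R$ together with the labels on which $\pi_e$ is undefined. The new edge maps $\beta\in\mathbb F_2^\Sigma$ to a vector with two parts. The first is $\sum_b\beta_b\mathbf 1_{\pi_e(b)}$, summed over the domain of $\pi_e$. The second has one block for each edge of $\mathcal G$. It holds the restriction $\beta|_{R_e}$ in the block of $(e,R,j)$, and zero elsewhere.

If $z$ satisfies all edges of $\mathcal H$, the labels $\mathbf 1_{z_W}$ and $(\mathbf 1_{z_U},0)$ satisfy $(e,R,j)$ whenever $z_W\notin R$. This has probability $1-1/r$.

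Now fix any labeling of $\mathcal G$, with left labels $\beta_W$. At each $U$, at most one satisfied edge has $\beta_W|_{R_e}\ne0$. Because of the index $j$, such edges have total probability at most $1/r$. By (3.1), the edges where $\beta_W$ has weight above $r^2$ and $\beta_W|_{R_e}=0$ also have total probability at most $1/r$.

On every other satisfied edge, $\beta_W$ has weight at most $r^2$. Moreover, the first part of the label of $U$ has odd weight, and its support lies in $\pi_e(\mathrm{supp}\,\beta_W)$. Label $U$ in $\mathcal H$ by a fixed element of that support, and $W$ by a uniform element of $\mathrm{supp}\,\beta_W$. Then $e$ is satisfied with probability at least $r^{-2}$. So these edges have total probability at most $r^2\,\mathrm{val}(\mathcal H)$. □

For Lemma 4.2 we use the line-point test [10, Theorem 1.5], which holds with an absolute constant $\tau>0$. Let $K$ be a finite field and let $\rho>\rho_0>(d/|K|)^\tau$. Suppose each line of $K^m$ carries a polynomial of degree at most $d$, and that at a random point of a random line this polynomial agrees with $A:K^m\to K$ with probability at least $\rho$. Then some polynomial of degree at most $d$ agrees with $A$ on a fraction at least $\rho-\rho_0$ of $K^m$. We need the usual list form of this statement.

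**Lemma 4.4.** *There is an absolute constant $c_0$ with the following property. Let $0<\eta\le1/2$, $d\ge1$, $m\geq 2$, $|K|\ge(d/\eta)^{c_0}$ and $A:K^m\to K$. Let $\mathcal L$ be the set of polynomials of degree at most $d$ that agree with $A$ on a fraction at least $\eta/4$ of the points. Call a point* explained *if some member of $\mathcal L$ agrees with $A$ there. Then $|\mathcal L|\le8/\eta$. Moreover, for any univariate polynomials $g_{x,v}$ of degree at most $d$, and uniform $x,v\in K^m$ and $t\in K$,*
$$\Pr\big[g_{x,v}(t)=A(x+tv)\text{ and }x+tv\text{ is not explained}\big]\le\eta.$$

*Proof.* Two distinct polynomials agree on a fraction at most $d/|K|$ of the points. So $L=\lfloor8/\eta\rfloor+1$ members of $\mathcal L$ would explain a fraction at least $L\eta/4-L^2d/|K|>1$, which is impossible.

Suppose the probability exceeds $\eta$. Let $A'$ equal $x_1^{d+1}$ on the explained points and $A$ elsewhere. Discard the case $v=0$, and on each line keep the best polynomial among its parametrizations. Then $A'$ passes the line-point test with probability at least $3\eta/4$. Hence it agrees with some $P$ of degree at most $d$ on a fraction at least $\eta/2$ of the points.

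The equality $P=x_1^{d+1}$ holds on a fraction at most $(d+1)/|K|\le\eta/4$. So the unexplained points where $P=A$ form a fraction at least $\eta/4$ of $K^m$. But then $P\in\mathcal L$ and these points are explained, a contradiction. □

The next proof follows the composition scheme of [7]. It checks vanishing on a grid as in [3].

*Proof of Lemma 4.2.* Put $\eta\doteq1/(4r)$, $L\doteq8/\eta$, $J\doteq\eta^{-2}$ and $b\doteq4L^2J$. Fix a binary linear code $\mathrm{Enc}$ on $\mathbb F_2^\ell$ with length polynomial in $\ell$ and relative distance at least $1/4$, e.g., a Reed–Solomon code concatenated with a Hadamard code. By Chebyshev's inequality, two distinct codewords agree on $b$ pairwise independent uniform positions with probability at most $4/b$.

*Sparse equations.* For each left vertex $W$, introduce a special unknown $u_*$, unknowns for the coordinates of a label $z$, and *code unknowns* for the bits of $\mathrm{Enc}(\pi_e(z))$ for every edge $e$ at $W$. Write the equations of $Z_W$, with $u_*$ in place of the constant 1, and the linear equations defining the code unknowns.

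After adding unknowns for partial sums, we get a system $E_W$ of equations of the form $u+u'+u''=0$, with repetitions allowed. It has at most $\omega'$ unknowns, where $\omega'\ge2$ is polynomial in $\omega$. Every $z\in Z_W$ extends to a binary solution with $u_*=1$. Conversely, in every such solution $z\in Z_W$ and the code unknowns have their intended values.

*Parameters.* Let $h\doteq\lceil\log\omega'\rceil/\eta$, and let $m$ be the least integer with $h^m\ge\omega'$. Put $d\doteq7mh$ and $p\doteq3m+4+b$. The numbers $d,p,L,J$ and $1/\eta$ are bounded by fixed powers of $h$. Hence, for a large absolute constant $c_1$, the smallest field $K$ of characteristic 2 with $|K|\ge h^{c_1}$ satisfies
$$|K|\ge\max\{(d/\eta)^{c_0},\,5Ldp/\eta\},\qquad |K|^m\le(h\omega')^{c_1+1}.\tag{4.2}$$

*Encoding by polynomials.* Choose $H\subseteq K$ with $|H|=h$, and identify the unknowns of $E_W$ with distinct points of $H^m$. Let $\Theta_W$ be the polynomial in $3m$ variables, of individual degrees below $h$, whose restriction to $H^{3m}$ is the indicator of the triples listed in $E_W$. Let $\zeta(t)\doteq\prod_{y\in H}(t-y)$, and fix distinct $t_0,\dots,t_{3m}\in K$.

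For a polynomial $P$ of degree at most $d$ on $K^{3m+1}$, put $P_0(u)\doteq P(u,0,0,t_0)$ for $u\in K^m$, and $P_i(\xi)\doteq P(\xi,t_i)$ for $\xi\in K^{3m}$ and $i\ge1$. Call $P$ *valid* for $W$ if, for all $\xi=(u,u',u'')\in K^{3m}$,
$$P_0(u_*)=1,\qquad\Theta_W(\xi)\big(P_0(u)+P_0(u')+P_0(u'')\big)=\sum_{i=1}^{3m}\zeta(\xi_i)P_i(\xi).\tag{4.3}$$
This notion has three properties.

(a) If $P$ is valid, then $P_0$ solves $E_W$ over $K$ with $u_*=1$. Applying a fixed $\mathbb F_2$-linear map $\kappa:K\to\mathbb F_2$ with $\kappa(1)=1$ gives a binary solution, and so a label $z(P)\in Z_W$.

(b) Every binary solution with $u_*=1$ is the restriction of $P_0$ for some valid $P$. Indeed, extend the solution to a polynomial $P_0$ of individual degrees below $h$. The left side of the second equation in (4.3) has degree below $4mh$ and vanishes on $H^{3m}$. Dividing it successively by the $\zeta(\xi_i)$ gives suitable $P_i$ of degree below $4mh$. Interpolation in the last variable gives $P$ of degree at most $4mh+3m\le d$.

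(c) If $P$ is not valid, then (4.3) holds for a fraction at most $2d/|K|$ of the points $\xi$, by the Schwartz–Zippel lemma.

*The new game.* A *seed* consists of four independent parts: a uniform $\xi\in K^{3m}$, a tuple of $b$ pairwise independent uniform code positions, and two uniform vectors $o,v\in K^{3m+1}$.

An edge $e$ and a seed determine $p$ points of $K^{3m+1}$. The first $3m+4$ are those at which (4.3) evaluates $P$. The last $b$ are the points $(u,0,0,t_0)$, where $u$ runs over the code unknowns of $e$ at the chosen positions. Fix distinct $s_0,\dots,s_p\in K$. Let $\gamma$ be the curve of degree at most $p$ that passes through $o$ at $s_0$ and through these $p$ points at $s_1,\dots,s_p$. The associated *surface* is $\Omega(s,t)\doteq\gamma(s)+tv$.

A random left vertex of $\mathcal G^\circ$ consists of a right vertex $U$ of $\mathcal G$ drawn from its marginal distribution, $J$ edges $e_j=(W_j,U)$, and an independent seed. Given $U$, the $e_j$ are pairwise independent samples from the edge distribution conditioned on $U$. Let $\Omega_j$ be the surface of $e_j$ and the seed.

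A label of this vertex is a tuple $(g_1,\dots,g_J)$ of polynomials in $K[s,t]$, of degree at most $dp$ in $s$ and $d$ in $t$, subject to two conditions:

- for each $j$, the values $g_j(s_1,0),\dots,g_j(s_p,0)$, read as the values of $P$ at the $p$ points, satisfy (4.3) for $W_j$ at $\xi$;
- the tuple of the last $b$ of these values is the same for all $j$.

These conditions are affine over $K$, and hence over $\mathbb F_2$.

The right vertices of $\mathcal G^\circ$ are the pairs $(W,x)$ with $x\in K^{3m+1}$, and their labels lie in $K$. A random edge at a left vertex is given by uniform $j\in\{1,\dots,J\}$ and $s,t\in K$. It leads to $(W_j,\Omega_j(s,t))$, and its linear map is $(g_1,\dots,g_J)\mapsto g_j(s,t)$.

By (4.2), the construction takes polynomial time. The length is $J(dp+1)(d+1)\log|K|$ and the left degree is $J|K|^2$. Both are $(r\log\omega)^{O(1)}$.

*Proof of (i).* Take an optimal labeling $z$ of $\mathcal G$. For each $W$ with $z_W\in Z_W$, take the polynomial $P_W$ given by (b) and label $(W,x)$ by $P_W(x)$. If all the $e_j$ are satisfied, then $g_j\doteq P_{W_j}\circ\Omega_j$ meets both conditions and satisfies every edge at that left vertex. Therefore $1-\mathrm{val}(\mathcal G^\circ)\le J(1-\mathrm{val}(\mathcal G))$, and $J\le r^C$ for large $C$.

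*Proof of (ii).* For large $C$, the hypothesis gives $\mathrm{val}(\mathcal G)\le\eta^2/L^2$. Fix a labeling of $\mathcal G^\circ$. The right labels define functions $A_W:K^{3m+1}\to K$, and Lemma 4.4 gives lists $\mathcal L_W$ of size at most $L$. Call an index $j$ *good* at a left vertex if the label meets both conditions and $g_j=P\circ\Omega_j$ for some $P\in\mathcal L_{W_j}$ that is valid for $W_j$.

A satisfied edge $(j,s,t)$ whose index is not good falls into one of four cases.

1. $s\in\{s_1,\dots,s_p\}$. This has probability $p/|K|$.
2. $s\notin\{s_1,\dots,s_p\}$ and $\Omega_j(s,t)$ is not explained. Fix all choices except $o,v,t$. Then $o\mapsto\gamma(s)$ is a bijection, so $g_j(s,\cdot)$ is determined by the uniform pair $(\gamma(s),v)$. By Lemma 4.4, the probability is at most $\eta$.
3. For some $P\in\mathcal L_{W_j}$, the polynomials $P\circ\Omega_j$ and $g_j$ are distinct but agree at $(s,t)$. This has probability at most $Ld(p+1)/|K|$.
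4. $g_j=P\circ\Omega_j$ for some $P\in\mathcal L_{W_j}$ that is not valid. Then $P$ satisfies (4.3) at $\xi$, which is independent of $W_j$. By (c), the probability is at most $2Ld/|K|$.

By (4.2), these cases have total probability at most $2\eta$.

Now fix $i\ne j$. If both are good, there are valid $P\in\mathcal L_{W_i}$ and $P'\in\mathcal L_{W_j}$ such that $\mathrm{Enc}(\pi_{e_i}(z(P)))$ and $\mathrm{Enc}(\pi_{e_j}(z(P')))$ agree on the $b$ chosen positions. This happens for a pair of distinct codewords with probability at most $4L^2/b=\eta^2$.

It happens for a pair of equal codewords with probability at most $L^2\mathrm{val}(\mathcal G)\le\eta^2$. To see this, label each $W$ by $z(P)$ for a uniform valid $P\in\mathcal L_W$. Independently, label each $U$ by $\pi_{e'}(z(P'))$, for a random edge $e'=(W',U)$ at $U$ and a uniform valid $P'\in\mathcal L_{W'}$. Use arbitrary labels when no valid polynomial is available. Since $e_i$ and $e_j$ are independent given $U$, the expected value of this labeling is at least $L^{-2}$ times the probability in question.

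The fraction of good indices thus has second moment at most $1/J+2\eta^2=3\eta^2$, and so mean at most $2\eta$. We conclude that $\mathrm{val}(\mathcal G^\circ)\le4\eta=1/r$. □

We close with a question for future work. In Theorem 3.4, the optimal set of the favorable case misses at most a fraction $(\log n)^{-a}$ of the weight. We do not know whether this fraction can be lowered to $n^{-c}$ for some $c=c(\varepsilon)>0$.
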